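# Almost Surely Constrained Strongly Convex Optimization under a Hölderian Error Bound: Convergence Rates and Minimax Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We minimize a smooth, strongly convex expectation plus a convex regularizer $r$ on $\mathbb R^n$, subject to random affine inequalities that must hold almost surely. A thesis of Miri Lavasani states that, with $K$ samples, a penalty method reaches objective error and distance to the feasible set of order $1/K$, up to logarithms. Its proof needs a linear error bound that does not follow from its hypotheses.

We assume bounded constraint matrices and a Slater point with a uniform margin. With no error bound, a single-sample penalty method has expected objective gap and mean constraint violation at most $O(1/K)$. Under a local error bound of order $\theta\ge1$, its absolute objective error and distance to the feasible set are $O(K^{-1/\theta})$, independently of $n$. For $\theta>2$ and general $r$, we prove that no method has a better dimension-free rate.

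A second method, which solves sampled subproblems, attains the fixed-dimension minimax rate $K^{-1/\max(1,\theta-1)}$. For finite $r$ it also improves on $K^{-1/\theta}$ for every $\theta>1$ with dimension-free constants, and reaches the optimal rate $1/K$ when $\theta<\sqrt3$.

# 1 Introduction

## 1.1. Problem statement and objective

We consider the problem

$$
\min_{x\in\mathbb R^n}\ \{f(x):=\mathbb E(F_\xi(x))+r(x)\}\quad\text{s.t.}\quad A(\xi)x-b(\xi)\le0\ \text{ almost surely},\tag{P}
$$

where $A(\xi)\in\mathbb R^{m\times n}$, the expectation is smooth and strongly convex, and $r$ is convex. The distribution is accessible only through independent samples. Let $\mathcal X\subset\operatorname{dom}r$ be the feasible set, $x^\star$ the solution and $f^\star$ the optimal value. We measure the quality of a point by

$$
d(x):=\operatorname{dist}(x,\mathcal X),\qquad V(x):=\mathbb E\|(A(\xi)x-b(\xi))_+\|_1,\qquad \operatorname{err}(x):=|f(x)-f^\star|+d(x).
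$$

Miri Lavasani [1] studies proximal stochastic gradient descent (SGD) with smoothed hinge penalties. His main result, Theorem 3.12, states that for any $e>0$ the averaged iterates satisfy

$$
\mathbb E|f(\bar x_K)-f^\star|=O(\log^{2e}K/K),\qquad \mathbb E\,d(\bar x_K)=O(\log^eK/K).
$$

The proof rests on [1, Lemma 3.3], which derives the linear error bound $\tau d\le V$ on compact sets from a Slater point and a positive density.

That lemma is false. The constraint $x\le\xi$, with $\xi$ uniform on $[0,1]$, meets its hypotheses, but $d(x)=x$ and $V(x)=x^2/2$ on $[0,1]$. The argument fails because the nonnegative cone of $L^1$ has empty interior. Thus the linear error bound is an additional hypothesis, and it excludes very simple continuous distributions.

Our objective is to determine what can be achieved under the weaker condition $\tau d^\theta\le V$, and when the rate $1/K$ survives. We analyze two methods. Neither needs to know $\theta$, $\tau$ or the Slater point.

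**Algorithm 1** Sequential proximal SGD with a quadratic penalty

**Require:** $x_0$, a budget $K$, and the constants $L,\mu,G$ of Assumption 1.

1. Set $k_0=\lceil64L^2/\mu^2\rceil$, $\eta_k=4/(\mu(k+k_0))$ and $w_k=k+k_0-2$.
2. For $k=0,\dots,K-1$, sample $\xi_k$, put $v_k=(A(\xi_k)x_k-b(\xi_k))_+$, and set
$$x_{k+1}=\operatorname{prox}_{\eta_kr}\Big(x_k-\eta_k\nabla F_{\xi_k}(x_k)-\tfrac1{4G^2}A(\xi_k)^\top v_k\Big).$$
3. Return $\bar x_K=\sum_{k=1}^Kw_kx_k\big/\sum_{k=1}^Kw_k$.

**Algorithm 2** Sequential proximal SGD on sampled polyhedra

**Require:** $x_0$, a budget $K\ge4$, and the constants $L,\mu$.

1. Set $\eta=\mu/(16L^2)$, $\varrho=1-\mu\eta/2$ and $N_j=\lceil\varrho^{-j/2}\rceil$.
2. For $j=1,2,\dots$, as long as $2(N_1+\dots+N_j)\le K$, let $g_j$ be the average of $\nabla F_\xi(x_{j-1})$ over $N_j$ samples. Let $\mathcal S_j$ be the polyhedron defined by the constraints of $N_j$ further samples, and set
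$$x_j=\operatorname*{arg\,min}_{x\in\mathcal S_j}\Big\{r(x)+\tfrac1{2\eta}\|x-x_{j-1}+\eta g_j\|^2\Big\}.$$
3. Return the last iterate, denoted $\hat x_K$.

## 1.2. Contributions

In addition to the smoothness and strong convexity assumed in [1], we require that $A(\xi)$ is bounded and that the Slater point has a uniform margin. We need neither a density nor Lipschitz continuity of $r$.

With no error bound, Algorithm 1 satisfies $\mathbb Ef(\bar x_K)-f^\star\le C/K$ and $\mathbb EV(\bar x_K)\le C/K$ (Theorem 3.4). Under the linear error bound this gives the conclusion of [1] without logarithms. In that case the margin can be dropped if $r$ is locally Lipschitz (Remark 3.5).

Under a local error bound of order $\theta$, we obtain the following bounds on the worst-case value of $\mathbb E\operatorname{err}$. Constants are omitted, and

$$\beta:=\frac{\theta+1}{(\theta-1)(\theta+2)}>\frac1\theta\qquad(\theta>1).$$

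| Setting | Upper bound | Lower bound for all methods |
|---|---|---|
| fixed $n$, $\theta\le2$ | $n/K$ | $1/K$ |
| fixed $n$, $\theta>2$ | $(n/K)^{1/(\theta-1)}$ | $K^{-1/(\theta-1)}$ |
| all $n$, $\theta>2$ | $K^{-1/\theta}$ | $K^{-1/\theta}$ |
| all $n$, $\theta=2$ | $K^{-1/2}$ | $K^{-1/2}/\log K$ |
| all $n$, $\theta<2$ | $K^{-1/\theta}$ | $K^{-1/\max(1,2\theta-2)}$ |
| all $n$, $r$ finite, $\theta<\sqrt3$ | $1/K$ | $1/K$ |
| all $n$, $r$ finite, $\theta\ge\sqrt3$ | $(\log K/K)^\beta$ | $K^{-1/\max(1,\theta-1)}$ |

The upper bounds in rows three to five belong to Algorithm 1 (Theorem 3.4). The others belong to Algorithm 2 (Theorem 3.8), which solves one convex program in each of its $O(\log K)$ steps. The lower bounds are Theorems 4.1 and 4.3. In rows four, five and seven the bounds do not match in general.

## 1.3. Related literature

The method of [1] extends that of Nedić and Tatarenko [2], who treat finitely many constraints and can therefore use Hoffman's bound. Random feasibility methods [4, 5, 6] reach the rate $1/K$, or better for exact gradients, under the regularity condition $d(x)^2\le c\,\mathbb E\|(A(\xi)x-b(\xi))_+\|^2$. For bounded $A$ this condition implies the case $\theta=1$. A Hölderian growth condition for finitely many constraints is used in [7].

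Algorithm 1 is a single-loop form of the method of Fercoq, Alacaoglu, Necoara and Cevher [3]. They prove the rate $O(\log K/K)$ when a square-integrable Lagrange multiplier exists. No such multiplier exists in the first example of Section 1.4. We instead compare the iterates with a Slater point, an idea familiar from drift analyses such as [8]. Our one-step inequality is of the standard type used in [1, 19].

Projection onto sampled polyhedra appears in [12]. For deterministic objectives, [10, 11] turn the scenario bound of Calafiore and Campi [9] and its refinements into bounds on worst-case violation and optimal value. Our dimension-dependent bound places that argument inside a stochastic proximal loop.

Dimension-free margin bounds for scenario programs are given in [13]. Our dimension-free analysis of Algorithm 2 uses double sampling [15], a covering argument in the style of [14], and ridge leverage scores [16]. Its new ingredient is that the error bound itself forces the nearly active rows to lie near a low-dimensional subspace.

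The high-dimensional lower bound uses Reed–Solomon codes [17] as set systems with small intersections, as in [18]. To our knowledge, this lower bound and the dimension-free upper bounds for $\theta>1$ are new.

## 1.4. Examples

*A random upper bound.* Let $\theta>1$ and $f(x)=(x-2)^2/2$. Impose $x\le\xi^{1/(\theta-1)}$ with $\xi$ uniform on $[0,1]$. Then $V(x)=d(x)^\theta/\theta$ for $x\le1$, so every order $\theta$ occurs under the hypotheses of [1]. The constraint is almost surely inactive at $x^\star=0$, although $f'(0)\ne0$. Hence there is no integrable multiplier.

*Lipschitz uncertainty.* Suppose that $\xi$ takes values in a convex body in $\mathbb R^p$, with a density bounded away from zero. Suppose also that $A$ and $b$ are Lipschitz and that there is a Slater point with a uniform margin. For $x$ in a bounded part of $\operatorname{dom}r$, let $g>0$ be its largest violation. Moving towards the Slater point shows that $d(x)=O(g)$. The violation exceeds $g/2$ on a set of probability at least a constant times $g^p$. The error bound therefore holds with $\theta=p+1$; compare [11, Proposition 3.8].

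## 1.5. Notation

The norm $\|\cdot\|$ is the Euclidean or the spectral norm, $B(x,R)$ is a closed ball, and $\Pi_T$ is the projection onto $T$. We write $F=\mathbb EF_\xi$ and

$$P(x):=\mathbb P\big(A(\xi)x\not\le b(\xi)\big).$$

The rows of a sampled constraint are denoted $(a_i,b_i)$. The relation $\asymp$ means equality up to constant factors.

# 2 Theory Background

We record two known tools, with proofs in the form that we need.

**Proposition 2.1** (Scenario bound [9])**.** Let $\varphi$ be proper, closed and strongly convex on $\mathbb R^n$. Let $X_1,\dots,X_{N+1}$ be i.i.d. random polyhedra that almost surely contain a fixed point of $\operatorname{dom}\varphi$. Then the minimizer of $\varphi$ over $X_1\cap\dots\cap X_N$ lies outside $X_{N+1}$ with probability at most $n/(N+1)$.

*Proof.* Let $\varphi^\star$ be the minimum over the intersection of all $N+1$ polyhedra. These polyhedra and the convex set $\{\varphi<\varphi^\star\}$ have no common point. By Helly's theorem, some subfamily of at most $n+1$ of these sets has no common point. It must include $\{\varphi<\varphi^\star\}$, so at most $n$ polyhedra already determine the unique minimizer. Omitting any other polyhedron leaves the minimizer unchanged. The claim follows by exchangeability. □

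**Lemma 2.2** (Covering)**.** Let $a_1,\dots,a_M\in\mathbb R^n$ and a subspace $T$ satisfy $\|a_i\|\le G$ and $\|\Pi_{T^\perp}a_i\|\le\rho$. For $s,\gamma>0$ there is a set $\mathcal N$ with

$$\log|\mathcal N|\le\dim T\cdot\log(1+4Gs/\gamma)+\frac{4s^2\rho^2}{\gamma^2}\log(2M+1)$$

such that every $u\in B(0,s)$ has some $u'\in\mathcal N$ with $\max_i|\langle a_i,u-u'\rangle|\le\gamma$.

*Proof.* Approximate $\Pi_Tu$ by a net of mesh $\gamma/(2G)$, which needs at most $(1+4Gs/\gamma)^{\dim T}$ points.

For the other component, start from $y=0$. While $|\langle a_i,\Pi_{T^\perp}u-y\rangle|>\gamma/2$ for some $i$, add $\pm\gamma(2\rho^2)^{-1}\Pi_{T^\perp}a_i$ to $y$, using the sign of that inner product. Each step lowers $\|\Pi_{T^\perp}u-y\|^2$ by at least $\gamma^2/(4\rho^2)$. There are thus at most $4s^2\rho^2/\gamma^2$ steps, each with $2M$ possible increments. □

# 3 Sequential Proximal SGD Methods

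**Assumption 1.** Problem (P) satisfies the following.

1. The gradient $\nabla F_\xi$ is almost surely $L$-Lipschitz. At each $x$ it is square integrable with mean $\nabla F(x)$. The function $F$ is $\mu$-strongly convex.
2. The function $r$ is proper, closed and convex.
3. The maps $A$ and $b$ are measurable, and $\|A(\xi)\|\le G$ almost surely.

**Assumption 2.** There are $x^\circ\in\operatorname{dom}r$ and $\nu>0$ with $A(\xi)x^\circ\le b(\xi)-\nu\mathbf 1$ almost surely.

**Assumption 3.** There are $\theta\ge1$ and $\tau,R>0$ with $\tau d(x)^\theta\le V(x)$ for all $x\in\operatorname{dom}r\cap B(x^\star,2R)$.

Assumptions 1 and 2 ensure that $x^\star$ exists and is unique. Assumption 3 implies the same bound for every $\theta'>\theta$, with constant $\tau(2R)^{\theta-\theta'}$.

Fix $\Delta\ge f(x^\circ)-\inf_{\mathbb R^n}f$. Fix also $D$ and $\sigma$ such that $\|x_0-z\|\le D$ and $\mathbb E\|\nabla F_\xi(z)-\nabla F(z)\|^2\le\sigma^2$ for $z\in\{x^\star,x^\circ\}$. For these $z$, smoothness gives

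$$\mathbb E\|\nabla F_\xi(x)-\nabla F(x)\|^2\le2\sigma^2+2L^2\|x-z\|^2.\tag{3.1}$$

Positive constants $c,C,C_1,\dots$ depend only on $L,\mu,G,\nu,\Delta,D,\sigma,\theta,\tau,R$ and $m$. **They never depend on $n$ or $K$.**

**Lemma 3.1.** Let Assumptions 1 and 2 hold, and put $\Lambda=G\Delta/\nu$.

1. For each $x$, almost surely $\|(A(\xi)x-b(\xi))_+\|\le Gd(x)$. Consequently $V(x)\le\sqrt m\,G\,d(x)P(x)$.
2. For each $x$, we have $f(x)-f^\star+\Lambda d(x)\ge\frac\mu2\|x-x^\star\|^2$.

*Proof.* For part 1, compare $x$ with a sequence of feasible points whose distances to $x$ tend to $d(x)$.

For part 2, let $x\in\operatorname{dom}r$ and $\lambda=Gd(x)/(\nu+Gd(x))$. By part 1, the point $(1-\lambda)x+\lambda x^\circ$ is feasible. Convexity gives $f(x)-f^\star\ge-\lambda\Delta/(1-\lambda)=-\Lambda d(x)$. So $x^\star$ minimizes the $\mu$-strongly convex function $f+\Lambda d$, and the claim follows. □

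In particular, Assumption 3 with $\theta>1$ yields

$$P(x)\ge c_0\,d(x)^{\theta-1}\quad\text{on }\operatorname{dom}r\cap B(x^\star,2R),\qquad c_0:=\tau/(\sqrt m\,G).\tag{3.2}$$

The error bound is local, while the iterates need not be bounded. Let $x^R$ denote the projection of $x$ onto $B(x^\star,R)$. It lies on the segment from $x^\star$ to $x$, so $V(x^R)\le V(x)$ and $P(x^R)\le P(x)$.

**Lemma 3.2** (Localization)**.** Under Assumptions 1 and 2, every $x\in\operatorname{dom}r$ satisfies

$$\operatorname{err}(x)\le C_1(f(x)-f^\star)+C_2\,d(x^R).$$

*Proof.* Put $\Lambda'=\max\{\Lambda+\mu R/4,\ 8\Delta\Lambda/(\mu R^2)\}$ and $\Phi=f(x)-f^\star+\Lambda'd(x^R)$. We claim that $\Phi\ge\mu Rd(x)/4$. Let $s=\|x-x^\star\|\ge d(x)$.

If $s\le R$, the claim follows from Lemma 3.1.

If $s>R$ and $\Lambda d(x^R)\le\mu R^2/4$, that lemma gives $f(x^R)-f^\star\ge\mu R^2/4$. By convexity, $f(x)-f^\star\ge\mu Rs/4$.

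In the remaining case, $s>R$ and $\Lambda'd(x^R)\ge2\Delta$. Let $x_u$ be the unconstrained minimizer of $f$. Then

$$\tfrac\mu4Rs\le\tfrac\mu4s^2\le\tfrac\mu2\|x-x_u\|^2+\tfrac\mu2\|x^\star-x_u\|^2\le f(x)-f^\star+2\Delta\le\Phi.$$

This proves the claim. It follows that $\operatorname{err}(x)\le(1+4/(\mu R))\Phi+\Lambda'd(x^R)$. □

## 3.1. Convergence rates in expectation

The next inequality covers a step of either algorithm.

**Lemma 3.3** (One-step inequality)**.** Let Assumption 1 hold. Let $\mathcal S$ be closed and convex, $z\in\mathcal S\cap\operatorname{dom}r$, and $0<\eta\le1/(2L)$. For $x,e,h\in\mathbb R^n$, let $x^+$ minimize

$$r(y)+\tfrac1{2\eta}\|y-x+\eta(\nabla F(x)+e)+h\|^2$$

over $y\in\mathcal S$. Then

$$2\eta(f(x^+)-f(z))+\|x^+-z\|^2\le(1-\mu\eta)\|x-z\|^2-2\langle\eta e+h,x-z\rangle+4\eta^2\|e\|^2+4\|h\|^2.$$

*Proof.* Optimality of $x^+$ gives

$$2\eta(r(x^+)-r(z))+2\langle\eta\nabla F(x)+\eta e+h,x^+-z\rangle\le\|x-z\|^2-\|x^+-z\|^2-\|x^+-x\|^2.$$

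Smoothness and strong convexity give

$$F(x^+)-F(z)\le\langle\nabla F(x),x^+-z\rangle+\tfrac L2\|x^+-x\|^2-\tfrac\mu2\|x-z\|^2.$$

Add $2\eta$ times the second inequality to the first. Then use $\eta L\le1/2$ and

$$-2\langle\eta e+h,x^+-x\rangle-\tfrac12\|x^+-x\|^2\le2\|\eta e+h\|^2\le4\eta^2\|e\|^2+4\|h\|^2.\qquad\square$$

We apply this lemma at $z=x^\star$ to control the objective, and at $z=x^\circ$ to control the violation. The two applications use different weights.

**Theorem 3.4** (Rates for the penalty method)**.** Under Assumptions 1 and 2, Algorithm 1 satisfies, for every $K\ge1$,

$$\mathbb Ef(\bar x_K)-f^\star\le\frac1{K+k_0}\Big(\frac{32\sigma^2}\mu+\frac{\mu k_0^2D^2}{4K}\Big),\qquad \mathbb EV(\bar x_K)\le\frac{4G^2}{\nu K}\Big(D^2+\frac{8\Delta}\mu+\frac{2\sigma^2}{L^2}\Big).$$

If Assumption 3 also holds, then $\mathbb E\operatorname{err}(\bar x_K)\le CK^{-1/\theta}$.

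*Proof.* Let $z\in\{x^\star,x^\circ\}$ and $h=A(\xi_k)^\top v_k/(4G^2)$. Since $\langle v_k,A(\xi_k)x_k-b(\xi_k)\rangle=\|v_k\|^2$,

$$-2\langle h,x_k-z\rangle+4\|h\|^2\le-\frac{\|v_k\|^2}{4G^2}-\frac{\langle v_k,b(\xi_k)-A(\xi_k)z\rangle}{2G^2}.$$

Write $t=k+k_0$ and $Q_k=\mathbb E\|x_k-z\|^2$. The gradient error has conditional mean zero, and $8\eta_k^2L^2\le\mu\eta_k/2$. Lemma 3.3 and (3.1) therefore give

$$
\begin{aligned}
\frac8{\mu t}\mathbb E(f(x_{k+1})-f(z))&+\frac{\mathbb E\|v_k\|^2}{4G^2}+\frac{\mathbb E\langle v_k,b(\xi_k)-A(\xi_k)z\rangle}{2G^2}\\
&\le\Big(1-\frac2t\Big)Q_k-Q_{k+1}+\frac{128\sigma^2}{\mu^2t^2}.
\end{aligned}\tag{3.3}
$$

All terms are finite by induction, because $f$ is bounded below. We also note that $W:=\sum_{k=1}^Kw_k\ge K(K+k_0)/2$.

*Objective.* Take $z=x^\star$ and drop the two nonnegative terms containing $v_k$. Multiplication by $t(t-1)$ yields

$$\frac8\mu w_{k+1}\mathbb E(f(x_{k+1})-f^\star)\le(t-1)(t-2)Q_k-t(t-1)Q_{k+1}+\frac{128\sigma^2}{\mu^2}.$$

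Sum over $k=0,\dots,K-1$ and use convexity. This gives $\frac8\mu W(\mathbb Ef(\bar x_K)-f^\star)\le k_0^2D^2+128K\sigma^2/\mu^2$, and hence the first bound.

*Violation.* Take $z=x^\circ$. The inner product in (3.3) is at least $\nu\|v_k\|_1$, and $f(x_{k+1})-f(x^\circ)\ge-\Delta$. Multiply by $w_k=t-2$, and use $(t-2)^2/t\le t-3$, which holds for $t\ge4$. We obtain

$$\frac\nu{2G^2}w_k\mathbb EV(x_k)\le(t-3)Q_k-(t-2)Q_{k+1}+\frac{8\Delta}\mu+\frac{2\sigma^2}{L^2}.$$

Sum over $k=0,\dots,K$, where the last step is taken only in the analysis. By convexity of $V$,

$$\frac\nu{2G^2}W\,\mathbb EV(\bar x_K)\le k_0D^2+(K+1)\Big(\frac{8\Delta}\mu+\frac{2\sigma^2}{L^2}\Big).$$

This implies the second bound.

*Error.* Assumption 3 and Jensen's inequality give $\mathbb E\,d(\bar x_K^R)\le(\mathbb EV(\bar x_K)/\tau)^{1/\theta}$. Now apply Lemma 3.2. □

**Remark 3.5.** Suppose that (P) is feasible, that $\theta=1$, and that $r$ is locally Lipschitz on its domain, as in [1]. Then the rate $O(1/K)$ holds without Assumption 2.

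To see this, let $\Lambda$ be a Lipschitz constant of $f$ near $x^\star$, and allow the constants to depend on it. The point $x^\star$ is a local, hence global, minimizer of $f+\Lambda d$. Lemmas 3.1 and 3.2 thus hold with $\Delta=f^\star-\inf f$, and they imply $f-f^\star\ge-CV$.

Put $V_k=\mathbb EV(x_k)$, so that $V_k^2\le m\,\mathbb E\|v_k\|^2\le mG^2Q_k$ for $z=x^\star$. In the summation for the objective, retain the terms $\mathbb E\|v_k\|^2$ and the final term $Q_K$. This gives

$$\sum_{k=1}^K(w_kV_k)^2\le CK+C\sum_{k=1}^Kw_kV_k.$$

By Cauchy–Schwarz, $\sum_kw_kV_k\le CK$. Hence $\mathbb EV(\bar x_K)\le C/K$, and we conclude as before.

## 3.2. Faster rates on sampled polyhedra

Define

$$\varepsilon_1(N)=\Big(\frac nN\Big)^{1/\max(1,\theta-1)},\qquad \varepsilon_2(N)=\begin{cases}1/N,&\theta<\sqrt3,\\(\log(2N)/N)^\beta,&\theta\ge\sqrt3.\end{cases}$$

For $\theta>1$, we have $\beta>1$ exactly when $\theta<\sqrt3$. Both functions $N\varepsilon_i(N)$ are nondecreasing and bounded away from zero.

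The rate $\varepsilon_1$ will follow from Proposition 2.1. For $\varepsilon_2$, we first show that an error bound on a full ball restricts the geometry of the rows. Put $\bar R=R+2D$.

**Lemma 3.6** (Rows lie near a small subspace)**.** Let Assumptions 1 to 3 hold with $\theta>1$ and $B(x^\star,2R)\subset\operatorname{dom}r$. For $0<\rho\le R/\bar R$ there is a deterministic subspace $T$ with $\dim T\le C\rho^{1-\theta}$ such that, almost surely, every row satisfies

$$\|\Pi_{T^\perp}a_i\|\le C\big(\rho+b_i-\langle a_i,x^\star\rangle\big).$$

*Proof.* Let $x_c=x^\star+\rho(x^\circ-x^\star)\in B(x^\star,R)$ and $s_i=b_i-\langle a_i,x_c\rangle$. Almost surely,

$$\rho\nu\le s_i\le b_i-\langle a_i,x^\star\rangle+2GD\rho.$$

Define

$$\Sigma=\mathbb E\sum_{i=1}^m\frac{a_ia_i^\top}{s_i^2},\qquad\pi=c_0(\rho\nu/G)^{\theta-1},\qquad H=\frac\Sigma\pi+\frac I{R^2}.$$

Suppose that $u^\top Hu<1$. Then $\|u\|<R$, and Markov's inequality gives $P(x_c+u)\le u^\top\Sigma u<\pi$. By (3.2), $d(x_c+u)<\rho\nu/G$. Lemma 3.1 now shows that $\langle a_i,u\rangle\le s_i+\rho\nu\le2s_i$ almost surely. Applying this to a countable dense set of such $u$, we obtain

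$$a_i^\top H^{-1}a_i\le4s_i^2\quad\text{almost surely}.\tag{3.4}$$

Dividing by $s_i^2$, summing over $i$ and taking expectations gives $\operatorname{tr}(\Sigma H^{-1})\le4m$.

Let $T$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at least $\pi/R^2$. Each contributes at least $\pi/2$ to this trace, so $\dim T\le8m/\pi$. The subspace $T^\perp$ is invariant under $H$, and $H\preceq2I/R^2$ on it. Hence (3.4) gives $\|\Pi_{T^\perp}a_i\|\le\sqrt8\,s_i/R$. □

**Lemma 3.7** (Accuracy of a sampled polyhedron)**.** Under the hypotheses of Lemma 3.6, let $\mathcal S$ be the polyhedron defined by $N$ independent samples. For each $\kappa>0$ there is a constant $C_\kappa$ such that, with probability at least $1-1/N$,

$$d(x)\le C_\kappa\varepsilon_2(N)+\kappa\|x-x^\star\|^2\qquad\text{for all }x\in\mathcal S\cap B(x^\star,R).$$

*Proof.* Constants in this proof may also depend on $\kappa$. Put $\varepsilon=C_\kappa\varepsilon_2(N)$, with $C_\kappa$ large enough that $\varepsilon\ge1/N$. For $\delta\in[\varepsilon,R]$ put $s=\sqrt{2\delta/\kappa}$. Call a point $x\in B(x^\star,R)$ *$\delta$-bad* if $d(x)\ge\delta$ and $\|x-x^\star\|\le s$.

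A point that violates the conclusion is $\delta$-bad for the value $\delta=2^i\varepsilon$ with $\delta\le d(x)<2\delta$. There are at most $C\log(2N)$ such values. We fix one and bound the probability that $\mathcal S$ contains a $\delta$-bad point.

*Step 1: a margin.* Let $x$ be $\delta$-bad and $\lambda=\delta/(2\bar R)$. The point $x'=(1-\lambda)x+\lambda x^\circ$ is within $\delta/2$ of $x$. By (3.2),

$$P(x')\ge\pi:=c_0(\delta/2)^{\theta-1}.$$

A row violated at $x'$ is violated at $x$ by more than $\gamma:=\lambda\nu\asymp\delta$. So, with probability at least $\pi$, a fresh sample has a row that $x$ violates by more than $\gamma$.

*Step 2: a cover.* Call a row *relevant* if $b_i-\langle a_i,x^\star\rangle\le Gs$. Only relevant rows can be violated by a $\delta$-bad point. Set

$$\rho=(R/\bar R)(\delta/R)^{1/(\theta+1)},\qquad M=(R/\delta)^{(\theta-1)/(\theta+1)}\ge1.$$

Lemma 3.6 gives $\dim T\le CM$. Since $s\le C\rho$, relevant rows satisfy $\|\Pi_{T^\perp}a_i\|\le C\rho$. Moreover, $s^2\rho^2/\gamma^2\le C\rho^2/\delta\le CM$.

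Apply Lemma 2.2, with accuracy $\gamma/2$, to the relevant rows of $2N$ samples. Since $\delta\ge1/N$, it gives a cover $\mathcal N$ with $\log|\mathcal N|\le CM\log(2N)$. This cover does not depend on the order of the samples.

*Step 3: double sampling.* Assume that $N\pi\ge8$, and suppose that a $\delta$-bad point $x$ satisfies the first $N$ samples. By Step 1 and Chebyshev's inequality, with conditional probability at least $1/2$ it violates at least $N\pi/2$ of the next $N$ samples by more than $\gamma$.

In that event, let $u'\in\mathcal N$ approximate $x-x^\star$. Consider the samples having a relevant row that $x^\star+u'$ violates by more than $\gamma/2$. There are at least $N\pi/2$ of them, and all lie in the second half. For a fixed $u'$, this happens with probability at most $2^{-N\pi/2}$ under a random permutation of the $2N$ samples. Therefore

$$\mathbb P(\mathcal S\text{ contains a $\delta$-bad point})\le2\exp\big(CM\log(2N)\big)\,2^{-N\pi/2}.$$

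Finally, $N\pi/M\asymp N\delta^{1/\beta}\ge c\,C_\kappa^{1/\beta}\log(2N)$. For large $C_\kappa$, the condition $N\pi\ge8$ holds, and the probabilities sum to at most $1/N$ over the values of $\delta$. □

**Theorem 3.8** (Rates on sampled polyhedra)**.** Let Assumptions 1 to 3 hold and $K\ge4$. Algorithm 2 satisfies the following.

1. $\mathbb E\operatorname{err}(\hat x_K)\le C\varepsilon_1(K)$.
2. If $B(x^\star,2R)\subset\operatorname{dom}r$, in particular if $r$ is finite, then also $\mathbb E\operatorname{err}(\hat x_K)\le C\varepsilon_2(K)$.

*Proof.* We first show that, with $\varepsilon=\varepsilon_1$ or $\varepsilon=\varepsilon_2$ respectively,

$$\mathbb E\operatorname{err}(x_j)\le C_3\,\mathbb E(f(x_j)-f^\star)+C\varepsilon(N_j).\tag{3.5}$$

For part 1 we may increase $\theta$ to $\max(\theta,2)$. Conditionally on $x_{j-1}$ and $g_j$, Proposition 2.1 applies, so $\mathbb EP(x_j)\le n/(N_j+1)$. By (3.2) and Jensen's inequality, $\mathbb E\,d(x_j^R)\le C\varepsilon_1(N_j)$. Lemma 3.2 gives (3.5).

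For part 2 we may assume that $\theta>1$, replacing $\theta=1$ by $3/2$. Almost surely $x^\star\in\mathcal S_j$, so $x_j^R\in\mathcal S_j$. Let $Z$ be the indicator of the exceptional event in Lemma 3.7. That lemma and Lemma 3.1 give

$$d(x_j^R)\le C_\kappa\varepsilon_2(N_j)+RZ+\frac{2\kappa(1+\Lambda)}\mu\operatorname{err}(x_j).$$

Choose $\kappa=\mu/(4C_2(1+\Lambda))$. Insert this inequality into Lemma 3.2 and move the last term to the left. Since $\mathbb EZ\le1/N_j$, we obtain (3.5).

Now put $Q_j=\mathbb E\|x_j-x^\star\|^2$. Lemma 3.3 with $h=0$, together with (3.1), gives

$$2\eta\,\mathbb E(f(x_j)-f^\star)+Q_j\le\varrho Q_{j-1}+8\eta^2\sigma^2/N_j.$$

Combining this with (3.5), we get

$$Q_j+\frac{2\eta}{C_3}\mathbb E\operatorname{err}(x_j)\le\varrho Q_{j-1}+C\varepsilon(N_j).$$

For $i\le j$ we have $\varepsilon(N_i)\le(N_j/N_i)\varepsilon(N_j)\le2\varrho^{-(j-i)/2}\varepsilon(N_j)$. Also $\varrho^j\le2/N_j$. Iterating the recursion therefore yields

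$$\frac{2\eta}{C_3}\mathbb E\operatorname{err}(x_j)\le\varrho^jD^2+C\varepsilon(N_j)\sum_{i\le j}\varrho^{(j-i)/2}\le C\varepsilon(N_j).$$

At the last step $N_j\le K\le CN_j$, so $\varepsilon(N_j)\le C\varepsilon(K)$. □

# 4 Lower Bounds

An *estimator* is any, possibly randomized, function of $K$ independent triples $(F_\xi,A(\xi),b(\xi))$. It may know $r$, the Slater point and all constants, and its computation is unrestricted.

Let $\mathcal P_\theta(n)$ be the class of problems in $\mathbb R^n$ that satisfy Assumptions 1 to 3 with $x_0=0$ and

$$m=L=\mu=\nu=\sigma=1,\quad G=\sqrt2,\quad\Delta=9,\quad D=3,\quad\tau=8^{-\theta},\quad R=\tfrac12.$$

In this section, constants depend only on $\theta$.

## 4.1. Fixed dimension

**Theorem 4.1** (Lower bound in every dimension)**.** Let $\theta\ge1$ and $n,K\ge1$. Every estimator $\hat x$ has $\mathbb E\operatorname{err}(\hat x)\ge cK^{-1/\max(1,\theta-1)}$ on some problem in $\mathcal P_\theta(n)$ with $r=0$.

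*Proof.* We use two standard two-point arguments with $n=1$. For larger $n$, add $\frac12\sum_{i\ge2}x_i^2$ to the objective.

First take $F_\xi(x)=(x-\xi)^2/2$, with $\xi$ normal of variance one and mean $\pm K^{-1/2}$, and the vacuous constraint $0\le1$. At every point the two errors sum to at least $1/K$. The laws of the two samples have total variation distance below $0.7$. So one of the expected errors is at least $0.15/K$.

Next let $\theta>1$, $F_\xi(x)=(x-2)^2/2$ and $\delta=(2K)^{-1/(\theta-1)}$. Put $\zeta=\xi^{1/(\theta-1)}$ with $\xi$ uniform on $[0,1]$. Compare the constraints $x\le\zeta$ and $x\le\max(\zeta,\delta)$, whose solutions are $0$ and $\delta$. Both problems have the Slater point $-1$ and satisfy $V(x^\star+t)\ge(t/2)^\theta$ for $0\le t\le1$. They therefore belong to $\mathcal P_\theta(1)$.

At every $x$, the two errors sum to at least $x_++(\delta-x)_+\ge\delta$. With the same draws of $\xi$, the two samples coincide with probability $(1-1/(2K))^K\ge1/2$. So one of the expected errors is at least $\delta/4$. □

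The last two problems satisfy the hypotheses of [1]. For $\theta>2$, no sampling method can therefore attain the rate stated there uniformly over these problems.

## 4.2. High dimension

We hide a polynomial in the constraints. The error bound requires some samples to be almost tight at each boundary point, and such samples carry information about the polynomial. We arrange them in levels, so that the more informative ones are rarer.

Fix $\theta>1$ and a large integer $J$. For $0\le j\le J$ put

$$\ell_j=\lceil2^{j\theta/2}\rceil,\qquad\ell=\ell_J,\qquad S=\sum_{j=0}^J2^{j(1-\theta/2)},\qquad\epsilon=\frac1{\ell S},\qquad\pi_j=(\epsilon2^{-j})^{\theta-1}.$$

Let $q$ be a power of two with $2^J\ell\le q<2^{J+1}\ell$. Choose sets $E_j\subset\mathbb F_q$ of size $2^j\ell$. Let $\Omega$ be the set of polynomials over $\mathbb F_q$ of degree less than $\ell$.

For $\omega\in\Omega$ define a vector $u_\omega$, indexed by the triples $(j,z,v)$ with $z\in E_j$ and $v\in\mathbb F_q$, by

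$$u_\omega(j,z,v)=\epsilon\,\ell_j^{-1/2}\,\mathbf 1\{\omega(z)=v\}.$$

Then $\|u_\omega\|^2=\epsilon^2\sum_j2^j\ell/\ell_j\le\epsilon^2\ell S=\epsilon$. Let $U$ be the convex hull of these vectors.

The decision variable is $x=(y,u)$ with $y\in\mathbb R$, so the dimension is at most $1+4^{J+1}\ell^2$. The regularizer $r$ is the indicator function of $\mathbb R\times U$, and

$$F_\xi(y,u)=\tfrac12(y-2)^2+\tfrac12\|u\|^2.$$

For $B\subset E_j$ with $|B|\ge\ell_j$, define the linear functional

$$\phi_{\omega,j,B}(u)=\frac{\sqrt{\ell_j}}{|B|}\sum_{z\in B}u(j,z,\omega(z)).$$

Its norm is at most one. Its value at $u_{\omega'}$ is $\epsilon$ times the fraction of $B$ on which $\omega'$ agrees with $\omega$.

Problem $(\mathrm P_\omega)$ has the following random constraint.

- **Type (a).** With probability $\pi_j$, for each $j$, it is $y\le\phi_{\omega,j,B}(u)$, where $B$ is a uniformly random subset of $E_j$ of size $\ell_j$.
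- **Type (b).** With probability $\pi_J$, it is $y\le\psi_\omega(u):=\phi_{\omega,J,E_J}(u)-\epsilon2^{-J}$.
- **Type (c).** Otherwise it is $y\le\epsilon+\zeta$, where $\mathbb P(\zeta\le s)=s^{\theta-1}$ on $[0,1]$.

We take $J\ge3$ large enough that $\epsilon\le1/2$ and type (c) has probability at least $1/2$.

**Lemma 4.2.** Each problem $(\mathrm P_\omega)$ belongs to $\mathcal P_\theta(n)$, with a Slater point that does not depend on $\omega$. If $u=\sum_{\omega'}\lambda_{\omega'}u_{\omega'}$ is a convex combination, then

$$3\operatorname{err}(y,u)\ge\epsilon(1-2\lambda_\omega).\tag{4.1}$$

*Proof.* Distinct polynomials in $\Omega$ agree at fewer than $\ell=2^{-j}|E_j|$ points. Hence

$$\phi_{\omega,j,B}(u)\ge\epsilon\lambda_\omega,\qquad\mathbb E_B\,\phi_{\omega,j,B}(u)=\phi_{\omega,j,E_j}(u)\le\epsilon\lambda_\omega+\epsilon2^{-j}.\tag{4.2}$$

In particular, $\epsilon\lambda_\omega-\epsilon2^{-J}\le\psi_\omega(u)\le\epsilon\lambda_\omega$. On $\operatorname{dom}r$, constraint (b) thus implies all the others, and

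$$\mathcal X=\{(y,u):u\in U,\ y\le\psi_\omega(u)\}.$$

For $t=y-\psi_\omega(u)>0$ it follows that $t/\sqrt2\le d(y,u)\le t$.

We verify the error bound on $B(x^\star,1)$, where $t\le\sqrt2$. There are three cases.

1. If $t\le4\epsilon2^{-J}$, type (b) gives $V\ge\pi_Jt\ge(t/4)^{\theta-1}t$.
2. Suppose that $4\epsilon2^{-j}<t\le8\epsilon2^{-j}$ for some $0\le j\le J$. By (4.2), the mean violation at level $j$ is at least $t-2\epsilon2^{-j}\ge t/2$. Thus $V\ge(t/8)^{\theta-1}t/2$.
3. If $t>8\epsilon$, type (c) is violated by at least $t-2\epsilon-\zeta$. This is at least $t/2$ when $\zeta\le t/4$. Thus $V\ge(t/4)^\theta$.

In every case $V\ge8^{-\theta}d^\theta$.

The point $(\epsilon(1-2^{-J}),u_\omega)$ is feasible, so

$$f^\star\le2-2\epsilon(1-2^{-J})+\epsilon^2/2+\epsilon/2\le2-\epsilon.$$

It follows that $0\le y^\star\le\epsilon$ and $\|x^\star\|\le3$. Let $x^\circ=(-2,u_0)$, where $u_0$ belongs to the zero polynomial. This point has margin at least one, norm at most three and objective value at most nine. Since $f\ge0$ and all rows have norm at most $\sqrt2$, the problem belongs to $\mathcal P_\theta(n)$.

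Finally, $f(y,u)\ge2-2y$ and $\sqrt2\,d(y,u)\ge y-\epsilon\lambda_\omega$. Therefore $f-f^\star+2\sqrt2\,d\ge\epsilon(1-2\lambda_\omega)$, which implies (4.1). □

**Theorem 4.3** (Dimension-free lower bound)**.** Let $\theta>1$ and $K\ge2$. There is a dimension $n$, bounded by a polynomial in $K$, such that every estimator $\hat x$ satisfies

$$
\mathbb E\operatorname{err}(\hat x)\ge c\cdot\begin{cases}K^{-1/\theta},&\theta>2,\\ K^{-1/2}/\log K,&\theta=2,\\ K^{-1/(2\theta-2)},&1<\theta<2\end{cases}
$$

on some problem in $\mathcal P_\theta(n)$. This holds even if the objective is deterministic and known. For $\theta\ge2$ one can take $n\le CK^2$.

*Proof.* Draw $\omega$ uniformly from $\Omega$. We may assume that $\hat x=(\hat y,\hat u)$ lies in $\operatorname{dom}r$, since its error is otherwise infinite. Among the probability vectors that represent $\hat u$, let $\hat\lambda$ be the one of least Euclidean norm.

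Reveal to the estimator the type of every sample, its level, its set $B$ and its value $\zeta$, where applicable. These data are independent of $\omega$. Reveal also the values of $\omega$ on each sampled set $B$, and all of $\omega$ if type (b) occurs. This information determines the sample.

Charge $\ell_j$ for each sample of type (a) at level $j$, and $\ell$ for each sample of type (b). Since $\pi_j\ell_j\le2\epsilon^{\theta-1}2^{j(1-\theta/2)}$, the total charge $\Gamma$ satisfies $\mathbb E\Gamma\le4K\epsilon^{\theta-1}S$. By Markov's inequality,

$$\mathbb P(\Gamma\ge\ell)\le4K\epsilon^\theta S^2\le\tfrac18\qquad\text{whenever}\qquad K\le K_J:=\frac1{32\,\epsilon^\theta S^2}.$$

On the event $\Gamma<\ell$, fewer than $\ell$ values of $\omega$ have been revealed. By polynomial interpolation, $\omega$ is then conditionally uniform on a set of at least $q\ge8$ polynomials. Thus $\mathbb E\hat\lambda_\omega\le1/8+1/q\le1/4$. By (4.1), the expected error is at least $\epsilon/6$ for some $\omega$.

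It remains to express $\epsilon$ in terms of $K_J$.

- If $\theta>2$, then $S\asymp1$, $\epsilon\asymp2^{-J\theta/2}$ and $K_J\asymp\epsilon^{-\theta}$.
- If $\theta=2$, then $S=J+1$, $\epsilon=2^{-J}/(J+1)$ and $K_J=4^J/32$.
- If $\theta<2$, then $S\asymp2^{J(1-\theta/2)}$, $\epsilon\asymp2^{-J}$ and $K_J\asymp\epsilon^{2-2\theta}$.

Choose the smallest admissible $J$ with $K_J\ge K$. Then $K_J\asymp K$, which gives the three rates. The dimension is at most $C2^{J(2+\theta)}$, which is polynomial in $K$. For $\theta\ge2$ it is at most $CK^2$, because $K\asymp2^{J\theta^2/2}$ and $2+\theta\le\theta^2$. □

# 5 Summary and Outlook

Under Assumptions 1 and 2, a quadratic penalty gives expected objective gap and mean violation at most $O(1/K)$. Under Assumption 3, the stronger guarantee sought in [1], namely $\mathbb E\operatorname{err}=O(1/K)$, is attainable in the worst case in fixed dimension exactly when $\theta\le2$. For finite regularizers and $\theta<\sqrt3$, it holds with dimension-free constants. For general regularizers, dimension-free constants at that rate are impossible once $\theta>3/2$, and the penalty method has the optimal dimension-free rate for every $\theta>2$.

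Three questions remain open. For general regularizers, we have not determined the dimension-free exponent when $1<\theta<2$. At $\theta=2$, our bounds differ by a logarithm. For finite regularizers and $\theta\ge\sqrt3$, we do not know whether the dimension-free rate of Theorem 3.8 is optimal.

# Bibliography

[1] A. Miri Lavasani. *A Penalty Method for Almost Surely Constrained Stochastic Optimization*. Master thesis, Universität Hamburg, 2024.

[2] A. Nedić and T. Tatarenko. Huber loss-based penalty approach to problems with linear constraints. arXiv:2311.00874, 2023.

[3] O. Fercoq, A. Alacaoglu, I. Necoara, and V. Cevher. Almost surely constrained convex optimization. *ICML*, 2019.

[4] A. Nedić and I. Necoara. Random minibatch subgradient algorithms for convex problems with functional constraints. arXiv:1903.02117, 2019.

[5] I. Necoara and N. K. Singh. Stochastic subgradient for composite convex optimization with functional constraints. *Journal of Machine Learning Research*, 23(265), 2022. Corrected version: arXiv:2204.08204.

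[6] A. Chakraborty and A. Nedić. Randomized feasibility methods for constrained optimization with adaptive step sizes. *ICML*, 2026. arXiv:2601.20076.

[7] N. K. Singh, I. Necoara, and V. Kungurtsev. Mini-batch stochastic subgradient for functional constrained optimization. arXiv:2401.10616, 2024.

[8] H. Yu, M. J. Neely, and X. Wei. Online convex optimization with stochastic constraints. *NeurIPS*, 2017.

[9] G. Calafiore and M. C. Campi. Uncertain convex programs: randomized solutions and confidence levels. *Mathematical Programming*, 102, 2005.

[10] T. Kanamori and A. Takeda. Worst-case violation of sampled convex programs for optimization with uncertainty. *Journal of Optimization Theory and Applications*, 152, 2012.

[11] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros. Performance bounds for the scenario approach and an extension to a class of non-convex programs. *IEEE Transactions on Automatic Control*, 60, 2015. arXiv:1307.0345.

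[12] M. Wang, Y. Chen, J. Liu, and Y. Gu. Random multi-constraint projection: stochastic gradient methods for convex optimization with many constraints. arXiv:1511.03760, 2015.

[13] F. Lauer. Margin theory for the scenario-based approach to robust optimization in high dimension. arXiv:2303.03891, 2023.

[14] T. Zhang. Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2, 2002.

[15] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.

[16] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *NeurIPS*, 2015.

[17] I. S. Reed and G. Solomon. Polynomial codes over certain finite fields. *Journal of the Society for Industrial and Applied Mathematics*, 8, 1960.

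[18] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49, 1994.

[19] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *Journal of Machine Learning Research*, 24(147), 2023.
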